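# Pivoting Algorithms for Sign-Invariant $m\times d$ Linear Programs: A Quadratic Average Bound without Nondegeneracy, and a Nearly Linear Bound for Well-Conditioned Data

Claude

*Autonomous unpublished manuscript*

We consider the linear program $\min c^Tx$, $Ax\ge b$, $x\ge 0$, with $A\in R^{m\times d}$ and $d\le m$, drawn from a distribution that is unchanged when inequalities are reversed. We give a randomized Simplex variant that needs at most $(d+1)(d+2)$ pivots on the average for every such distribution. Earlier quadratic bounds also assume nondegeneracy. We then give a second algorithm, which makes principal pivots in a regularized optimality system and whose ratio test compares roots of polynomials. Under sign invariance its expected number of pivots is $O(d\log^2 d)$ for totally unimodular $A$. In Smale's spherically symmetric model it is $O(d\log d)$, and $O(d)$ when $m\ge 5d+6$. We do not obtain a subquadratic bound for all sign-invariant distributions.

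## 1. Introduction

In practice the number of pivots taken by the Simplex method grows about linearly with the dimensions, although the classical rules are exponential in the worst case (Klee and Minty, 1972). Linear programming has recently been shown to be strongly polynomial (a 2026 result of OpenAI; see Li *et al.*, 2026). Those algorithms are not Simplex methods, and they leave this gap unexplained.

Probabilistic analysis gives a partial explanation. Borgwardt (1982) proved a polynomial bound for rotationally symmetric feasible programs, and Smale (1983) studied the self-dual method on spherically symmetric data. Adler (1983) and Haimovich (1983) fixed the hyperplanes and randomized only the directions of the inequalities. In this *sign-invariant* model they obtained a linear bound for Phase II. For a complete algorithm, Adler, Karp, and Shamir (1987) proved the bound $2(d+1)^2$, where $d\le m$. Todd (1986) and Adler and Megiddo (1985) also obtained quadratic bounds, Todd with smaller constants. As far as we know, these remain the best published results for the model. Smoothed analysis (Spielman and Teng, 2004) replaces random signs by Gaussian noise of size $\eta$. In that different model Bach and Huiberts (2025) obtain $O(\eta^{-1/2}d^{11/4}\log^{7/4}m)$.

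The three quadratic results share two limitations. They assume nondegeneracy, and Adler *et al.* (1987, Remark 3) ask whether this can be relaxed to admit sparse programs such as transportation problems. They also concern one and the same lexicographic algorithm, which has a quadratic lower bound on a subclass of the model (Adler and Megiddo, 1985).

Our first result removes the nondegeneracy assumption altogether. A Simplex variant, which we call Boxed-CBC, makes at most $(d+1)(d+2)$ pivots on the average under sign invariance alone. This does not follow by simply perturbing the data. A perturbation that ignores the signs can make a feasible program infeasible, while one that relaxes every inequality destroys sign invariance.

Our second result replaces one factor $d$ by a quantity $\bar\nu\le d$. This is the mean number of binary orders of magnitude occupied by the singular values of a random set of constraint rows. Under sign invariance, the Regularized algorithm makes $O((\bar\nu+1)d\log d)$ pivots on the average. The logarithm can be dropped if the data are strongly nondegenerate or $m=O(d)$. The bound is nearly linear for integer matrices with polynomially bounded subdeterminants and for Smale's model. This algorithm does not follow edges of the feasible region, and its ratio test costs more than the ordinary one (see Section 6).

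The constraint-by-constraint (CBC) scheme comes from Adler *et al.* (1986, 1987), and the counting of sign patterns along a parametric path from Adler (1983) and Haimovich (1983). We combine them with a symbolic bounding box, as in Seidel (1991), the perturbation of Charnes (1952), and the grouping of subsets by external activity (Crapo, 1969). Regularization and parametric principal pivoting are classical (Cottle *et al.*, 1992). Kelner and Spielman (2006) used auxiliary randomness to bound parametric paths. Dedieu *et al.* (2005) combined integral geometry with averaging over signs to bound the curvature of the central path.

## 2. Preliminaries

Write $M_i$ for row $i$ of a matrix $M$, regarded as a vector, and $M_B$ for the submatrix with row set $B$. The unit vectors are $e_j$, and $[k]:=\{1,\dots,k\}$. Put

$$M:=\begin{bmatrix}I\\A\end{bmatrix},\qquad v:=\begin{bmatrix}0\\b\end{bmatrix},\qquad n:=m+d,\qquad \ell_i(x):=M_i^Tx-v_i .$$

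The problem is then

$$(P)\qquad \min c^Tx\quad\text{s.t.}\quad \ell_i(x)\ge0,\quad i\in[n].$$

We assume $d\le m$ (see Remark 2 otherwise), and $d\ge2$ in asymptotic statements.

For $T\subset[n]$, let $\langle T\rangle$ be the linear span of the affine functions $\ell_i$, $i\in T$. Its dimension is $\operatorname{rk}T\le d+1$. We call $T$ *independent* if $\operatorname{rk}T=|T|$. A *random half* of a set contains each element independently with probability $1/2$.

An *octave* is an interval $[2^j,2^{j+1})$ with $j$ an integer. Scale the nonzero rows of $M_B$ to unit length, and let $\nu(B)$ be the number of octaves that contain a singular value of the resulting matrix. Clearly $\nu(B)\le d$.

The *Parametric Objective Algorithm* (Gass and Saaty, 1955) minimizes $(\tilde c-\theta h)^Tx$ over a polytope as $\theta$ increases from $0$. Suppose that every vertex lies on exactly $d$ bounding hyperplanes, and that $\tilde c$ is not in the span of any $d-1$ vectors chosen from $h$ and the normals. Then the algorithm moves along edges through distinct vertices, each optimal on an interval of positive length. It ends at a maximizer of $h^Tx$.

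We also use the *nearest point problem*. Let $a_1,\dots,a_N$ be linearly independent. The point of the cone $\{\zeta: a_i^T\zeta\ge0\ \forall i\}$ nearest to $z$ is determined by

$$\zeta=z+\sum_l y_la_l,\qquad w_i=a_i^T\zeta,\qquad w,y\ge0,\qquad w^Ty=0. \tag{1}$$

Every $B\subset[N]$ defines a *basis*, in which $w_i=0$ for $i\in B$ and $y_i=0$ for $i\notin B$. The basis is *feasible* if the remaining, basic, variables are nonnegative. A *principal pivot* replaces $B$ by the symmetric difference $B\triangle\{i\}$.

Let $u_{B,i}$ be the unit vector along the component of $a_i$ orthogonal to $\{a_l:l\in B\setminus\{i\}\}$. In basis $B$,

$$\operatorname{sign}w_i=\operatorname{sign}u_{B,i}^Tz\quad(i\notin B),\qquad \operatorname{sign}y_i=-\operatorname{sign}u_{B,i}^Tz\quad(i\in B). \tag{2}$$

Indeed, $\zeta$ is the projection of $z$ on the orthogonal complement of $\{a_l:l\in B\}$, which gives the first identity. The second follows from $u_{B,i}^T\zeta=0$.

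Note that $u_{B\triangle\{i\},i}=u_{B,i}$. For fixed $B$ the $N$ vectors $u_{B,i}$ are linearly independent. Those with $i\in B$ are proportional to the dual basis of $\{a_l:l\in B\}$, and the others are independent vectors in the orthogonal complement.

We quote two results.

**(Z)** (Edelman and Kostlan, 1995.) If $u(t)$ is a smooth curve of unit vectors and $g$ is standard Gaussian, the expected number of zeros of $u(t)^Tg$ is $\frac1\pi\int\|u'(t)\|\,dt$.

**(U)** (Matroid union; see Schrijver, 2003, Chapter 42.) The largest total size of $t$ disjoint independent subsets of $[n]$ is $\min_D(n-|D|+t\operatorname{rk}D)$. Such subsets and a minimizing $D$ can be found deterministically with polynomially many independence tests. Equality forces each of the $t$ subsets to meet $D$ in a basis of $\langle D\rangle$.

## 3. The Algorithms

Both algorithms are randomized, and statements about them hold with probability one.

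### The Boxed-CBC Algorithm

Draw a standard Gaussian $p\in R^d$. For sufficiently small $\varepsilon>0$ put $\tilde c:=c+\varepsilon p$ and $\delta_i:=\varepsilon^{n+1-i}$, and define

$$X^{(k)}:=\{x:\ |x_j|\le\varepsilon^{-j}\ \ (j\in[d]),\quad \ell_i(x)\ge-\delta_i\ \ (i\in[k])\}.$$

Thus each constraint is relaxed far more than all earlier ones.

*Stage 0:* Let $\bar x$ be the corner of the box $X^{(0)}$ that minimizes $\tilde c^Tx$.

*Stage $k$ $(1\le k\le n)$:* If $\ell_k(\bar x)\ge-\delta_k$, do nothing. Otherwise run the Parametric Objective Algorithm on $X^{(k-1)}$ from $\bar x$, with $h=M_k$. Replace $\bar x$ by the first point of the path with $\ell_k=-\delta_k$. If there is none, report that $(P)$ is infeasible. Each edge entered counts as one pivot.

The hypotheses of the parametric algorithm hold. The constraints tight at a point have independent normals, because their right-hand sides involve distinct nonzero powers of $\varepsilon$. Also, $p$ lies outside the finitely many proper subspaces spanned by normals, and hence so does $\tilde c$ for small $\varepsilon$.

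The new $\bar x$ minimizes $\tilde c^Tx-\theta\ell_k(x)$ on $X^{(k-1)}$ for some $\theta\ge0$, and constraint $k$ is tight there. It therefore minimizes $\tilde c^Tx$ on $X^{(k)}$. If there is no new $\bar x$, then $X^{(k)}$ is empty for all small $\varepsilon$, so $(P)$ is infeasible.

After stage $n$ the multipliers of $c$ at $\bar x$ are nonnegative, being limits of those of $\tilde c$. Obtain $\hat x$ from $\bar x$ by deleting the positive powers of $\varepsilon$. Each $\ell_i(\hat x)$ is a polynomial in $1/\varepsilon$ that is at least $-O(\varepsilon)$. It is therefore nonnegative for small $\varepsilon$, and it is zero if constraint $i$ is tight at $\bar x$. If all multipliers of box constraints vanish, $\hat x$ is optimal by complementary slackness. Otherwise $c^T\hat x\to-\infty$, and $(P)$ is unbounded.

### The Regularized Algorithm

This algorithm works on a subset of the constraints. Choose $D\subset[n]$ and disjoint $F,G\subset D$, and put $W:=([n]\setminus D)\cup G$. We allow three choices, each with a bound $N_0$ on $N:=|W|$.

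* **(W1)** Take $D=\emptyset$. Here $N_0=m+d$.
* **(W2)** Suppose any $d+1$ indices are independent and $n\ge6(d+1)$. Take $D=[n]$, with $F$ the first and $G$ the last $3(d+1)$ indices. Here $N_0=3(d+1)$.
* **(W3)** Apply (U) with $t=2K$, where $K:=\lceil3\log_2(d+2)\rceil$. Of the resulting disjoint bases of $\langle D\rangle$, let $K$ form $F$ and the other $K$ form $G$. Here $N_0=2K(d+1)$.

*Stage 0:* Scale the constraints so that each nonzero $M_i$ has unit length. Draw a standard Gaussian $g=(g',g'')\in R^d\times R^W$. Consider system (1) for the vectors

$$a_i(\sigma):=(M_i,\sigma e_i),\qquad i\in W.$$

These are linearly independent for every $\sigma>0$, whatever the data.

*Stage 1:* Put $z=g$. Since $u_{B,i}\to(0,e_i)$ as $\sigma\to\infty$, the basis $\{i:g_i''<0\}$ is feasible for large $\sigma$. Start there and decrease $\sigma$ toward $0$. Whenever a basic variable is about to become negative, make the principal pivot on its index.

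*Stage 2:* Keep $\sigma$ positive and sufficiently small. Move $z$ along a segment to $g-(0,v_W)/\sigma$, pivoting by the same rule.

*Stage 3:* In the same way, move $z$ on to $g-(c,v_W)/\sigma$.

*Stage 4:* Read off the answer to the program $(P_W)$ with constraint set $W$, as described below. Accept it if $(P_W)$ is infeasible, or if the optimal point or improving half-line obtained satisfies all $n$ constraints. Otherwise run Boxed-CBC on $(P)$, numbering the constraints of $F$ first.

Lemma 1 below shows that the pivots are well defined. To read off the answer, write $\zeta=(x,\xi)$ and $\lambda:=\sigma y$. Put $c^*:=0$ at the end of stage 2, and $c^*:=c$ at the end of stage 3. Then (1) becomes

$$M_W^T\lambda-c^*=\sigma(x-g'),\qquad w=M_Wx-v_W+\sigma(\lambda+g''),\qquad w,\lambda\ge0,\quad w^T\lambda=0. \tag{3}$$

The final basis gives $(x,\lambda)$ as a rational function of $\sigma$. If it stays bounded as $\sigma\to0$, its limit is an optimal primal-dual pair for the objective $c^*$.

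Conversely, let $(x^*,\lambda^*)$ be an optimal pair, with slack vector $w^*$. Complementarity gives $(\lambda-\lambda^*)^T(w-w^*)\le0$. By (3) this reads

$$(x-g')^T(x-x^*)+(\lambda-\lambda^*)^T(\lambda+g'')\le0,$$

so $(x,\lambda)$ is bounded. Thus stage 2 finds a feasible point $x^0$ of $(P_W)$ if one exists, and stage 3 finds an optimal pair if one exists.

Finally, suppose $(P_W)$ is feasible and unbounded. Since $\|\sigma\zeta\|\le\|\sigma z\|=O(1)$, the vector $\sigma x$ has a limit $r$, and $M_Wr\ge0$. By (3), $c+r$ lies in the closed cone generated by the rows of $M_W$. The dual is infeasible, so $r\ne0$. Moreover,

$$0=\lambda^Tw\ge\big(c+\sigma(x-g')\big)^T(x-x^0)-\sigma\|g''\|^2/4 .$$

Multiplying by $\sigma$ and taking limits gives $c^Tr\le-\|r\|^2<0$. The half-line from $x^0$ in direction $r$ is the required one.

## 4. The Probabilistic Model

For $s\in\{\pm1\}^n$, the *instance* $s$ of the data $(A,b,c)$ is

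$$\min c^Tx\quad\text{s.t.}\quad s_i\ell_i(x)\ge0,\quad i\in[n].$$

Reflecting coordinates puts it back in the form $(P)$. The box and the Gaussian vectors are symmetric, so this does not affect the distribution of either algorithm's pivot count.

Adler *et al.* (1987) make two assumptions.

(a) *Sign invariance.* The program is generated by drawing data from an arbitrary distribution and then choosing $s$ uniformly and independently.

(b) *Strong nondegeneracy.* With probability one, all square submatrices of $[A,b]$ and of $[A^T,c]$ are nonsingular.

We always assume (a), and use (b) only where stated. Under (b) any $d+1$ indices are independent, so either (W1) or (W2) gives $N_0\le6(d+1)$.

Smale's model satisfies (a) and (b). The only further property of it that we need is that the directions of the rows of $A$ are distributed as those of a standard Gaussian matrix.

## 5. Analysis

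Expectations are over the program and the algorithm's own random choices.

**THEOREM 1.** *Under* (a), *the expected number of pivots of Boxed-CBC is at most $(d+1)(d+2)$.*

**THEOREM 2.** *Let $\bar\nu:=\mathbb E\,\nu(B)$, where $B$ is a random half of $W$. Under* (a), *the expected number of pivots of the Regularized algorithm, including those of stage 4, is at most*

$$N_0(2\bar\nu+3)+O(d).$$

*One can always take $N_0=O(d\log d)$. One can take $N_0=O(d)$ if* (b) *holds or $m=O(d)$.*

**COROLLARY.** *Under* (a), *with the choice of $W$ that minimizes $N_0$, the expected number of pivots of the Regularized algorithm is:*

(i) *$O(d\log d\,\log(d\Delta))$ if $A$ is integral with all subdeterminants at most $\Delta\ge1$ in absolute value, for arbitrary $b$ and $c$;*

(ii) *$O(d\log(d\phi))$ if* (b) *holds and, before the signs are applied, the entries of $A$ are independent, with second moments at most $1$ and densities at most $\phi$, where $\phi\ge1$;*

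(iii) *$O(d\log d)$ in Smale's model, and $O(d)$ in that model if $m\ge5d+6$.*

To prove the theorems we fix the data and average over $s$. Two observations carry the argument.

The first concerns Boxed-CBC. Fix $p$, and take $\varepsilon$ small enough for all instances. The *support* of a vertex of $X^{(k-1)}$ is the set of $i\in[k-1]$ whose constraints are tight there. For $B\subset[k-1]$ define

$$\operatorname{Ex}_k(B):=\{i\in[k-1]\setminus B:\ \ell_i\in\langle B\cap[i-1]\rangle\}.$$

Call $(k,B)$ *admissible* if $B\cup\{k\}$ is independent.

**PROPOSITION 1.** *A pivot of stage $k$ can leave a vertex of support $B$ only if $(k,B)$ is admissible. For each admissible pair there is a list of at most $d+2$ sign assignments on $[k]\setminus\operatorname{Ex}_k(B)$, repetitions allowed, with the following property. In every instance $s$, the number of such pivots is at most the number of entries with which $s$ agrees.*

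The second concerns the vectors $u_{B,i}(\sigma)$ formed from the $a_l(\sigma)$.

**PROPOSITION 2.** *For $B\subset W$ and $i\in W\setminus B$, the expected number of zeros of $u_{B,i}(\sigma)^Tg$ on $\sigma>0$ is at most $\nu(B)+\nu(B\cup\{i\})$.*

We postpone both proofs and first derive the theorems.

### Proof of Theorem 1

By Proposition 1, the expected number of pivots is at most

$$(d+2)\sum_{(k,B)\ \text{admissible}}2^{|\operatorname{Ex}_k(B)|-k}. \tag{4}$$

Let $T$ be a random half of $[n]$. Scan $T$ in increasing order, keeping an index whenever its function is not in the span of those already kept. Let $\mathcal A(k,B)$ be the event that the indices kept from $[k]$ are exactly $B\cup\{k\}$. For an admissible pair, this happens if and only if

$$B\cup\{k\}\ \subset\ T\cap[k]\ \subset\ B\cup\{k\}\cup\operatorname{Ex}_k(B).$$

So the summand in (4) equals $\Pr\mathcal A(k,B)$. For each $T$ exactly $\operatorname{rk}T$ of these events occur, one for each index kept. Hence (4) equals $(d+2)\,\mathbb E\operatorname{rk}T\le(d+2)(d+1)$. ∎

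Theorem 2 needs two short lemmas.

**LEMMA 1.** *For almost every $g$, the following holds in each of stages 1–3. Every function $u_{B,i}^Tz$ has finitely many zeros, and at most one in stages 2 and 3. No two of these functions with the same $B$ vanish simultaneously. The pivot rule maintains a feasible basis.*

*Proof.* In stages 2 and 3, all decisions depend on the signs of finitely many rational functions of $\sigma$. They are therefore the same for all small $\sigma$, and it suffices to treat each of the countably many values $\sigma=1,\frac12,\frac13,\dots$.

In stage 1, $u_{B,i}^Tz$ is a positive multiple of a rational function of $\sigma$. In the other two stages it is affine in the parameter. It is almost surely nonzero at a prescribed parameter value, which gives the first claim.

At a fixed parameter value, the $g$ for which two of the functions vanish form an affine subspace of codimension two. The union of a smooth one-parameter family of such subspaces has measure zero. This gives the second claim.

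When basic variable $i$ reaches zero, $B$ and $B\triangle\{i\}$ give the same solution, and the other basic variables are positive. By (2), the two bases have basic variables of opposite signs at index $i$. So if the old variable becomes negative, the new basis is feasible beyond that point. ∎

The next lemma is a vector form of a familiar comparison between random orientations and random subgraphs (cf. McDiarmid, 1981).

**LEMMA 2.** *Let $T$ be a random half of $G$. For every affine function $f$,*

$$\Pr\big[f\in\operatorname{cone}\{s_i\ell_i:i\in G\}\big]\ge\Pr[f\in\langle T\rangle].$$

*Proof.* Let $C$ be a convex cone containing $0$. If $f\in C$, then $f\in C+R_+s_i\ell_i$ for both signs $s_i$. If $f\in C+R\ell_i$, this holds for at least one sign. So the probability of containing $f$ does not increase when the random ray $R_+s_i\ell_i$ is replaced by a fair choice between $\{0\}$ and the line $R\ell_i$. Make this replacement for each $i$ in turn. ∎

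### Proof of Theorem 2

*Stages 1–3.* The sets $D,F,G$ depend only on linear independence, so they are the same for all instances. In instance $s$, multiply the auxiliary coordinate $\xi_i$ by $s_i$. This isometry preserves the law of $g$. It turns the vectors into $s_ia_i(\sigma)$, and the paths of $z$ into those of the unsigned data. We may therefore use a common $g$ for all instances, with $s_iu_{B,i}$ in place of $u_{B,i}$ in (2).

A pivot between $B$ and $B\cup\{i\}$ occurs at a zero of $u_{B,i}^Tz$ at which $B$ is feasible. By Lemma 1 and (2), feasibility there determines $s_l$ for every $l\in W\setminus\{i\}$. Each zero thus contributes at most $2^{1-N}$ to the average.

There are $N2^{N-1}$ pairs $(B,i)$ with $i\notin B$. Hence stages 2 and 3 contribute at most $N$ each. By Proposition 2, stage 1 contributes at most

$$2^{1-N}\sum_{i\in W}\ \sum_{B\not\ni i}\big(\nu(B)+\nu(B\cup\{i\})\big)=2N\cdot2^{-N}\sum_{B\subset W}\nu(B).$$

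At most $N$ further pivots set up the first basis. Averaging over the data gives $N_0(2\bar\nu+3)$.

*Stage 4.* Let $\gamma$ bound the probability that a random half of $F$ fails to span $\langle D\rangle$, and likewise for $G$. For (W1) we take $\gamma=0$. For (W2), Markov's inequality applied to $2^{-|T|}$ gives

$$\Pr[|T|\le d]\le2^d(3/4)^{3d+3}\le(27/32)^d=:\gamma.$$

For (W3), expose the $K$ bases one at a time. If the current span has codimension $j$ in $\langle D\rangle$, the next basis contains $j$ functions independent modulo that span. Each basis therefore at least halves the expected codimension, and we may take $\gamma=(d+1)2^{-K}$.

Let $\mathcal F$ be the event that $\operatorname{cone}\{s_i\ell_i:i\in G\}\ne\langle D\rangle$. Applying Lemma 2 to a basis of $\langle D\rangle$ and its negatives gives $\Pr\mathcal F\le2(d+1)\gamma$. Outside $\mathcal F$, every $\ell_j$ with $j\in D$ vanishes on the feasible set of $(P_W)$. Then $(P_W)$ and $(P)$ have the same feasible set, and the answer is accepted.

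It remains to count the pivots of Boxed-CBC on $\mathcal F$. Their number may be correlated with $\mathcal F$, so we return to (4). Call an admissible pair *good* if $k\le|F|$ or $\langle B\cap F\rangle=\langle D\rangle$.

For a good pair, every $i\in G$ either exceeds $k$ or belongs to $\operatorname{Ex}_k(B)$. This is because $F$ comes first and $B\cup\{k\}$ is independent. The list of Proposition 1 then prescribes no sign in $G$, so agreement with any of its entries is independent of $\mathcal F$. Good pairs contribute at most $(d+2)(d+1)\Pr\mathcal F$.

For any other pair, $\mathcal A(k,B)$ implies $\langle T\cap F\rangle\ne\langle D\rangle$. These pairs contribute at most $(d+2)(d+1)\gamma$.

The total is at most $(d+1)(d+2)(2d+3)\gamma$, which is $O(d)$ for all three choices. ∎

### Proof of Proposition 1

Consider a vertex $x$ of support $B$, and let $C$ be the set of coordinates that are at a bound. The vectors $M_i$ $(i\in B)$ and $e_j$ $(j\in C)$ form a basis of $R^d$.

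We first show that $B$ determines $C$. For $j\notin C$, write

$$e_j=\sum_{i\in B}\alpha_iM_i+\sum_{l\in C}\beta_le_l,\qquad\text{so that}\qquad x_j=\sum_{l\in C}\pm\beta_l\varepsilon^{-l}+O(1).$$

Since $|x_j|\le\varepsilon^{-j}$, we have $\beta_l=0$ for $l>j$. Hence $C$ contains every $j$ for which $e_j$ is outside the span of $e_1,\dots,e_{j-1}$ and the rows of $M_B$. There are exactly $d-|B|=|C|$ such $j$, so they make up $C$.

Next let $i\in[k]\setminus B$, and expand

$$\ell_i=\beta_0+\sum_{j\in C}\beta_jx_j+\sum_{l\in B}\alpha_l\ell_l$$

with new coefficients. At the vertex, $x_j=\pm\varepsilon^{-j}$ for $j\in C$ and $\ell_l=-s_l\delta_l$ for $l\in B$. Comparing powers of $\varepsilon$ gives

$$|\ell_i(x)|\le\delta_i\iff\ell_i\in\langle B\cap[i-1]\rangle. \tag{5}$$

A pivot of stage $k$ leaves $x$ only if $s_k\ell_k(x)<-\delta_k$. By (5), $\ell_k\notin\langle B\rangle$, so the pair is admissible.

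Now expand $\tilde c-tM_k$ in the basis $\{M_i:i\in B\}\cup\{e_j:j\in C\}$. The $d$ coefficients are affine functions of $t$, nonzero at $t=0$, and independent of $s$. Together with the function $t$ itself, they have at most $d+2$ patterns of nonzero signs as $t$ ranges over $R$.

A vertex on the path is optimal on an interval of $\theta$ of positive length. It therefore realizes one of these patterns, with $t=s_k\theta$. Since its multipliers are nonnegative, the pattern determines $s_k$, the signs on $B$, and which bound is tight for each $j\in C$. In particular it determines the point $x$, which is visited at most once.

Finally, for $i\in[k-1]$ outside $B\cup\operatorname{Ex}_k(B)$, (5) gives $|\ell_i(x)|>\delta_i$. Feasibility of $x$ then determines $s_i$. Each pattern thus yields one entry of the required list. ∎

### Proof of Proposition 2

Put $t:=\ln\sigma$ and $k:=|B|+1$, and let $Q$ be the orthogonal projection of $R^d\times R^W$ on its second factor. Then $a_l(\sigma)=e^{tQ}a_l(1)$. Choose a nonsingular matrix $Y$ whose first $k$ columns are the $a_l(1)$, $l\in B$, followed by $a_i(1)$. Factor

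$$e^{tQ}Y=U(t)V(t),$$

with $U$ orthogonal and $V$ upper triangular with positive diagonal. Column $k$ of $U$ is $u:=u_{B,i}$. Differentiating in $t$ gives

$$H:=U^TQU=U^TU'+V'V^{-1}.$$

Here $U^TU'$ is skew-symmetric and $V'V^{-1}$ is upper triangular. So the off-diagonal entries of $U^TU'$ equal those of $H$ up to sign, and $q:=H_{kk}=(\ln V_{kk})'$. Since $H$ is symmetric and idempotent, $0\le q\le1$ and

$$\|u'\|^2=\sum_{l\ne k}H_{lk}^2=q(1-q). \tag{6}$$

We now compute $q$. Let $\Gamma$ and $\Gamma^+$ be the Gram matrices of the scaled rows indexed by $B$ and by $B\cup\{i\}$. Then

$$V_{kk}^2=\frac{\det(\Gamma^++\sigma^2I)}{\det(\Gamma+\sigma^2I)}.$$

By Cauchy's interlacing theorem, the two spectra merge into a sequence $0\le\mu_1\le\dots\le\mu_{2k-1}$ whose odd terms belong to $\Gamma^+$ and whose even terms belong to $\Gamma$. Therefore

$$q=\sum_{j=1}^{2k-1}(-1)^{j+1}\frac{\sigma^2}{\sigma^2+\mu_j}.$$

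Let $\rho(t)$ be the distance from $t$ to the set $\{\frac12\ln\mu_j:\mu_j>0\}$, with $\rho=\infty$ if the set is empty. An alternating sum of a monotone nonnegative sequence is bounded in absolute value by its largest term. So the terms with $\mu_j>\sigma^2$ sum to at most $e^{-2\rho}$ in absolute value.

Write each remaining fraction as $1-\mu_j/(\sigma^2+\mu_j)$. The same argument shows that these terms sum to within $e^{-2\rho}$ of an integer. Hence $\min(q,1-q)\le2e^{-2\rho}$, and (6) yields

$$\|u'(t)\|\le\min\{\tfrac12,\ \sqrt2\,e^{-\rho(t)}\}.$$

The set defining $\rho$ is covered by at most $\nu(B)+\nu(B\cup\{i\})$ intervals of length $\ln2$. Each contributes to the integral of the right-hand side at most

$$\tfrac12\ln2+2\int_0^\infty\min\{\tfrac12,\sqrt2\,e^{-\rho}\}\,d\rho=1+2\ln2<\pi .$$

The proposition follows from (Z). ∎

### Proof of the Corollary

The singular values of the scaled matrix $M_B$ are at most $\sqrt N$. If the nonzero ones are at least $1/\kappa$, where $\kappa\ge1$, then

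$$\nu(B)\le2+\log_2(\kappa\sqrt N). \tag{7}$$

(i) Take a nonsingular submatrix of the unscaled $M_B$ of maximum order. By Cramer's rule, the entries of its inverse are at most $\Delta$ in absolute value. The rows of $M$ have length at most $\sqrt d\,\Delta$, so after scaling the inverse has norm at most $d^{3/2}\Delta^2$. Passing to a submatrix cannot increase a singular value of given index. Thus (7) applies with $\kappa=d^{3/2}\Delta^2$.

(ii) With (W1) or (W2), the set $W$ does not depend on the data. Fix $B$, and choose a set $S$ of $d$ indices with $S\subset B$ or $B\subset S$. Almost surely $M_S$ is nonsingular, and (7) applies with $\kappa=\|M_S\|_F\|M_S^{-1}\|$, computed before scaling. Up to permutations,

$$M_S=\begin{bmatrix}I&0\\A'&A''\end{bmatrix},\qquad\text{so}\qquad\|M_S^{-1}\|\le\big(1+\|(A'')^{-1}\|\big)\big(1+\|M_S\|_F\big).$$

The length of a column of $(A'')^{-1}$ is the reciprocal of the distance from the corresponding row of $A''$ to the span of the others. A unit normal to that span has a coordinate of absolute value at least $d^{-1/2}$. Conditioning on all other entries, we see that the distance is at most $\tau$ with probability at most $2\phi\sqrt d\,\tau$. A union bound gives

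$$\Pr\big[\|(A'')^{-1}\|\ge\tau\big]\le2\phi d^2/\tau .$$

Also $\mathbb E\|M_S\|_F\le d$. Hence $\mathbb E\log\kappa=O(\log(d\phi))$. Choice (W3) need not be considered, since its $N_0$ exceeds $6(d+1)$.

(iii) Since $\nu$ depends only on the directions of the rows, we may take $A$ Gaussian. The first bound then follows from (ii).

If $m\ge5d+6$, choice (W2) applies, and $W$ consists of $3(d+1)$ rows of $A$. Except with probability $O(de^{-\Omega(d)})$, we have $|B|\ge1.44d$ and all row lengths in $W$ lie in $[\sqrt d/2,\,2\sqrt d]$.

For $k\ge d$, the singular values of a $k\times d$ standard Gaussian matrix all lie within $\sqrt d+\tau$ of $\sqrt k$, except with probability at most $2e^{-\tau^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $\tau=\sqrt d/10$ gives $\nu(B)=O(1)$ outside the exceptional events. On those events $\nu(B)\le d$. Thus $\bar\nu=O(1)$. ∎

## 6. Concluding Remarks

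1. Boxed-CBC can treat $\varepsilon$ symbolically. The coefficients of its powers are entries of the tableau, with one extra cost row for $p$. The ratio tests become lexicographic, and a pivot costs $O(nd)$ operations. The Regularized algorithm compares rational functions of $\sigma$ and, in stage 1, their real roots. This takes polynomially many arithmetic operations per pivot (Basu *et al.*, 2006). Its pivot count also excludes the independence tests of (W3). We make no claim about its total running time.

2. If $d>m$, we apply the algorithms to the dual, as Adler *et al.* (1987) do, and the bounds hold with $m$ and $d$ interchanged. This gives an optimal pair or shows that none exists. If the dual is infeasible, a second run with $c=0$ decides whether $(P)$ is infeasible or unbounded. That run is highly degenerate, but Theorem 1 covers it.

3. The proofs of the two theorems never use the identity block of $M$. They apply to $\min c^Tx$, $Mx\ge v$ with $d$ free variables, for any matrix $M$ and independent uniform directions of the inequalities.

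4. Our expectations include infeasible and unbounded instances. Under (b), most instances are infeasible when $m\gg d$. Under (b) with $m=d$, an optimum exists with probability $\Omega(d^{-1/2})$, and Adler *et al.* (1987, Remark 5) deduce the bound $O(d^{5/2})$ conditional on that event. The same division gives $O(d^{3/2}(\bar\nu+1))$ for the Regularized algorithm, which is $O(d^{3/2}\log d)$ in Smale's model.

5. The quantity $\nu$ can be much smaller than (7) suggests. Let $A$ be integral with entries at most $L\ge1$ in absolute value, and let $M_B$ have rank $j$. By the Cauchy–Binet formula, the product of the nonzero singular values of the scaled matrix is at least $(\sqrt dL)^{-j}$. It is at most $(2\sqrt N)^j2^{-\nu(\nu-1)/2}$, where $\nu=\nu(B)$. Hence $\nu(B)=O(\sqrt{d\log(dNL)})$.

6. For arbitrary real data the singular values can occupy $d$ different octaves, and then Theorem 2 gives nothing beyond Theorem 1. We leave open whether a pivot rule of this parametric kind can be subquadratic for every sign-invariant distribution. We also leave open whether the bound of Theorem 2 can be attained with the ordinary ratio test.
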